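# THE WORST-CASE COST OF A DATA-DEPENDENT BANDWIDTH IN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Call a bounded, locally Riemann integrable kernel on $\mathbf R^d$ admissible if it gives strongly uniformly consistent estimates of all uniformly continuous densities for all nonrandom bandwidths with $h_n\to0$ and $nh_n^d/\log n\to\infty$. Let the data pick the bandwidth from $N_n$ given values in $[h_n,2h_n]$. We show that consistency survives, for all such choices and all admissible kernels with radial majorant $L$, if and only if $\int^\infty z^{d-1}L(z)\,dz<\infty$ or $\log N_n=O(nh_n^d)$. When the integral diverges, $z^dL(z)$ is bounded and $\log N_n/(nh_n^d)\to\infty$, we find the worst-case growth of the estimate, including the constant. The extremal kernels are smooth and have integrable characteristic functions. With these kernels, least squares cross-validation drives the supremum of the estimate to infinity with probability one.

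## 1. Introduction

Throughout, $X_1,X_2,\ldots$ are independent with density $f$ on $\mathbf R^d$, and $\|\cdot\|$ is the maximum norm. A kernel is a bounded Borel probability density $K$ that is Riemann integrable on every cube. For $t>0$ put

$$K_t(v)=t^{-d}K(v/t),\qquad f_{n,t}(x)=\frac1n\sum_{i=1}^nK_t(x-X_i).$$

The symbol $h_n$ always denotes a nonrandom sequence with

$$h_n\to0,\qquad nh_n^d/\log n\to\infty. \tag{1.1}$$

We call $K$ *admissible* if $\sup_x|f_{n,h_n}(x)-f(x)|\to0$ w.p. 1 for every such sequence and every uniformly continuous $f$. For a bandwidth $H_n=H_n(X_1,\ldots,X_n)$ write $\hat f_n=f_{n,H_n}$. We ask when admissibility implies

$$\sup_x|\hat f_n(x)-f(x)|\to0\qquad\text{w.p. 1}. \tag{1.2}$$

Let $L$ be a positive nonincreasing function on $[0,\infty)$. Say that $K$ has *tail* $L$ if $K(u)\le L(\|u\|)$ for all large $\|u\|$, and set

$$\Lambda(R)=\int_{\|u\|\le R}L(\|u\|)\,du=d2^d\int_0^Rz^{d-1}L(z)\,dz .$$

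Devroye and Wagner (1980) proved one consistency theorem for nonrandom bandwidths and one for random bandwidths, both under the condition

$$\Lambda(\infty)<\infty. \tag{1.3}$$

The second gives (1.2) whenever $H_n\to0$ and $nH_n^{2d}/\log n\to\infty$ w.p. 1. They noted that (1.3) differs little from the classical assumption

$$\|u\|^dK(u)\to0\qquad\text{as }\|u\|\to\infty. \tag{1.4}$$

We show that their second theorem allows no weaker condition on $L$, even among kernels that behave perfectly at nonrandom bandwidths. We also determine how much dependence on the data can be tolerated without (1.3).

Let $T_n\subseteq[h_n,2h_n]$ be a nonrandom set with at most $N_n\le\infty$ elements. The effect of choosing $H_n$ from $T_n$ is governed by the integral in (1.3), truncated at

$$R_n=\min\left\{\left(\frac{\log N_n}{nh_n^d}\right)^{1/d},\ \frac1{h_n}\right\}.$$

For the exact asymptotics we assume that

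$$\sup_z z^dL(z)<\infty. \tag{1.5}$$

**Theorem 1.** *Let $K$ be admissible, let $f$ be uniformly continuous and let $H_n\in T_n$.*

(i) *If $\log N_n=O(nh_n^d)$, or if $K$ has a tail satisfying* (1.3), *then* (1.2) *holds.*

(ii) *If $K$ has a tail $L$ satisfying* (1.5) *and $\Lambda(R_n)\to\infty$, then*

$$\sup_x\left(\hat f_n(x)/\Lambda(R_n)-f(x)\right)^+\to0\qquad\text{w.p. 1}.$$

Our main result is that the bound in (ii) is attained.

**Theorem 2.** *Let $L$ satisfy* (1.5) *but not* (1.3), *and let $\rho_n\to\infty$. There is an even, infinitely differentiable kernel $K$, with tail $L$ and an integrable characteristic function, that has the following properties.*

(i) *For every bounded $f$ and every $\{h_n\}$ satisfying* (1.1),

$$\sup_x|f_{n,h_n}(x)-Ef_{n,h_n}(x)|=O\left(\sqrt{\log n/(nh_n^d)}\right)\qquad\text{w.p. 1}.$$

*In particular, $K$ is admissible.*

(ii) *Whenever $\{h_n\}$ and $\{N_n\}$ satisfy $R_n\ge\rho_n$ for large $n$, there are finite sets $T_n\subseteq[h_n,(1+1/n)h_n]$ with at most $N_n$ elements such that, for every uniformly continuous $f$ and every $x$,*

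$$\max_{t\in T_n}f_{n,t}(x)/\Lambda(R_n)\to f(x)\qquad\text{w.p. 1}.$$

**Remarks.** If $H_n$ maximizes $\sup_xf_{n,t}(x)$ over $T_n$, then $H_n/h_n\to1$, and yet

$$\sup_x\hat f_n(x)\sim\Lambda(R_n)\sup_xf(x)\qquad\text{w.p. 1}.$$

For instance, let $L(z)=1/(z^d\log z)$ for large $z$, $h_n=n^{-1/(3d)}$ and $N_n=\infty$. The kernel then satisfies (1.4) and the Fourier condition of Parzen (1962) and Van Ryzin (1969), and $H_n$ meets the requirements of Devroye and Wagner. Nevertheless $\sup\hat f_n\sim d2^d(\sup f)\log\log n$.

A standard selector also finds the bad bandwidths. The least squares cross-validation criterion of Rudemo (1982) and Bowman (1984) is

$$CV(t)=\int f_{n,t}^2-\frac2{n(n-1)}\sum_{i\ne l}K_t(X_i-X_l).$$

**Theorem 3.** *For the kernel constructed for Theorem 2, $\sup_x\hat f_n(x)\to\infty$ w.p. 1 in each of the following cases.*

(i) *The density $f$ is uniformly continuous, $h_n\le1/\rho_n$ for large $n$, and $H_n$ minimizes $CV$, to within a fixed additive constant, over any set containing $[h_n,(1+1/n)h_n]$.*

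(ii) *The density $f$ is Lipschitz, $nh_n^{2d}/\log n\to\infty$, and $H_n$ minimizes $CV$ over the set $T_n$ constructed for Theorem* 2(ii).

With $\rho_n=\log n$, case (i) covers minimization over $(0,\infty)$ and over the usual intervals of order $n^{-1/(d+4)}$.

**Corollary.** *Fix $L$, $\{h_n\}$ and $\{N_n\}$. Then* (1.2) *holds for all admissible kernels with tail $L$, all uniformly continuous $f$, all $T_n$ and all $H_n\in T_n$ if and only if*

$$\Lambda(\infty)<\infty\qquad\text{or}\qquad\log N_n=O(nh_n^d).$$

*If $nh_n^{2d}/\log n\to\infty$, the criterion is the same when $H_n$ is required to minimize $CV$ over $T_n$.*

Thus, without (1.3), a bandwidth may safely carry $O(nh_n^d)$ bits of the sample, and in general no more.

The closest earlier results are sufficient conditions. Bertrand-Retali (1978) proved admissibility under a condition implied by (1.3). Wu and Wu (2020) obtained rates for Riemann integrable kernels with integrable power tails. Giné and Guillou (2002) obtained the rate in Theorem 2(i) when the translates and dilates of $K$ have polynomial covering numbers. Under the same assumption, Einmahl and Mason (2005) made that rate uniform in the bandwidth. Theorem 2 shows that the fixed-bandwidth rate does not by itself imply even boundedness uniformly in the bandwidth. The optimality theorem of Stone (1984) for cross-validation concerns Hölder continuous kernels with compact support. We know of no earlier example of an admissible kernel that fails for $H_n\sim h_n$. The second case of Theorem 1(i) is essentially the theorem of Devroye and Wagner and is included for completeness.

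The example rests on Kronecker's approximation theorem. The same recurrence limits the uniform consistency of the empirical characteristic function to intervals of subexponential length (Csörgő and Totik (1983)).

## 2. Details

Write $h=h_n$, $m=nh^d$ and $M=\sup f$. Let $\mu$ be the law of $X_1$ and $\mu_n$ the empirical measure. Positive constants $c,C$ do not depend on $n$. Suprema of jointly Borel functions over $x$ and $t$ are universally measurable, and we work with completed probabilities. We write $f^G_{n,t}$ for the estimate formed with a function $G$ in place of $K$. The density $f$ is uniformly continuous except in the proof of Theorem 2(i).

The example is a smoothed copy of $L(\|u\|)$ multiplied by very fine combs. At a nonrandom bandwidth only a small fraction of the sample falls on the teeth. A tiny change of bandwidth can put every observation in a given region on the teeth. The number of observations that can be treated in this way is roughly $\log N_n$, which accounts for $R_n$.

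We use three known inequalities.

(A) (Boucheron, Lugosi and Massart (2000).) If $Z=\sup_g\sum_ig(X_i)$ is measurable, where the functions $g$ take values in $[0,\kappa]$, then $Z/\kappa$ is self-bounding, and so

$$\log Ee^{sZ/\kappa}\le(e^s-1)EZ/\kappa\qquad\text{for all real }s.$$

(B) (Rosenthal's inequality, with the constants of Pinelis (1994).) For independent centered $Y_i$ and $p\ge2$, with an absolute constant $C$,

$$E\Big|\sum Y_i\Big|^p\le C^p\Big(p^{p/2}\big(\sum E|Y_i|^2\big)^{p/2}+p^p\sum E|Y_i|^p\Big).$$

(C) (Massart (2000).) Let $Z=\sup_\varphi\sum_iY_i(\varphi)$, where the $Y_i$ are independent processes with a countable index set. If $Y_i(\varphi)$ lies in a fixed interval of length $c_i(\varphi)$ and $\sup_\varphi\sum_ic_i(\varphi)^2\le v$, then $P\{Z\ge EZ+s\}\le e^{-s^2/(2v)}$ for $s>0$.

The first two lemmas give Theorem 1.

**Lemma 1.** *Fix $\eta>0$. For $G\ge0$, let $G^+(u)$ and $G^-(u)$ be the supremum and infimum of $G(v)$ over $\|v-u\|<\eta$. With probability one there are $\varepsilon_n\to0$ such that, for all integrable $G\ge0$, all $x$ and all $t\ge h$,*

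$$\int G^-(u)(f(x-tu)-\varepsilon_n)\,du\le f^G_{n,t}(x)\le\int G^+(u)(f(x-tu)+\varepsilon_n)\,du. \tag{2.1}$$

*Consequently, if $G$ is Riemann integrable with compact support, then $f^G_{n,t}(x)\to f(x)\int G$ w.p. 1, uniformly in $x$ and in $t\in[h,2h]$.*

**Lemma 2.** *Let $K$ be admissible. Fix $\rho\ge0$, put $G=KI_{[\|u\|\ge\rho]}$ and let $\varepsilon>\int G$. For all large $n$,*

$$P\Big\{\sup_xf^{G'}_{n,t}(x)\ge\gamma\Big\}\le\exp\big(-nt^d(s\gamma-2\varepsilon Me^s)/\kappa\big) \tag{2.2}$$

*for all $t\in[h,2h]$, all $\gamma,s,\kappa>0$ and all Borel $G'$ with $0\le G'\le\min(G,\kappa)$.*

**Proof of Lemma 1.** Devroye and Wagner showed that kernels with compact support are admissible. For the uniform kernel on a cube this gives

$$\varepsilon_n:=\sup_Q\sup_{y\in Q}\big|\mu_n(Q)/(\eta h)^d-f(y)\big|\to0\qquad\text{w.p. 1}, \tag{2.3}$$

where $Q$ ranges over half-open cubes of side $\eta h$. Partition $\mathbf R^d$ into such cubes. If $X_i$ and $y$ lie in the same cube, then $G((x-X_i)/t)$ lies between $G^-((x-y)/t)$ and $G^+((x-y)/t)$. Averaging over $y$ and summing over $i$ gives (2.1). For the last assertion, note that $\int G^\pm\to\int G$ as $\eta\to0$.

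From now on (2.1) and (2.3) are used with $\eta=1$.

**Proof of Lemma 2.** Let $Z_t=nt^d\sup_xf^G_{n,t}(x)$. For any nonrandom $t_n\in[h,2h]$, admissibility and Lemma 1, applied to $K-G$, give

$$Z_{t_n}/(nt_n^d)\to M\int G<\varepsilon M\qquad\text{w.p. 1}.$$

By (A) with $s=-1$, we have $P\{Z_t\le EZ_t/2\}\le\exp(-EZ_t/(8\sup K))$. Hence $EZ_{t_n}>2\varepsilon Mnt_n^d$ cannot occur infinitely often. Since $\{t_n\}$ is arbitrary, $EZ_t\le2\varepsilon Mnt^d$ on all of $[h,2h]$ for large $n$. Replacing $G$ by $G'$ can only lower this mean, so (2.2) follows from (A) and Markov's inequality.

We record two consequences of (1.5). For $0<R'\le R$ and each fixed real $a$,

$$\Lambda(R)-\Lambda(R')\le C\log(R/R'),\qquad\int_{\|u\|\le R}L\big((\|u\|+a)^+\big)\,du=\Lambda(R)+O(1). \tag{2.4}$$

The second holds because $\int^\infty z^{d-2}L(z)\,dz<\infty$. When $\Lambda_n:=\Lambda(R_n)\to\infty$, put $r_n=R_n\Lambda_n^{-1/(2d)}$. Then

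$$r_nh\to0,\qquad\Lambda(r_n)\sim\Lambda_n,\qquad mr_n^d=\min(\log N_n,n)/\sqrt{\Lambda_n}. \tag{2.5}$$

We now construct the kernel of Theorem 2. Let $\chi$ be an even $C^\infty$ probability density that vanishes for $\|u\|\ge1$. For $k\ge2$ put

$$V_k(u)=L(\|u\|+1)\,I_{[2^k\le\|u\|<2^{k+1}]},\qquad W_k=V_k*\chi .$$

Each $W_k$ is even and smooth, and vanishes unless $2^k-1\le\|u\|\le2^{k+1}+1$. Moreover,

$$\sum_kW_k(u)\le L(\|u\|),\qquad\sum_{k\ge k'}W_k(u)\ge L(\|u\|+2)\quad\text{if }\|u\|\ge2^{k'}+1. \tag{2.6}$$

By (1.5), the supremum and the Lipschitz constant of $W_k$ are at most $C2^{-kd}$, and so is $\int W_k^2$. By Cauchy–Schwarz and Plancherel's theorem, the Fourier transform of $W_k$ has $L^1$ norm at most $C\|V_k\|_2\le C2^{-kd/2}$.

Let $\langle v\rangle$ be the distance from $v\in\mathbf R$ to the nearest integer. The combs are

$$F_j(v)=(\cos\pi v)^{2p_j},\qquad p_j=2^{8j}.$$

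The Fourier coefficients of $F_j$ are nonnegative and sum to one. Its mean is $4^{-p_j}\binom{2p_j}{p_j}\le2^{-4j}$. With $\delta_j=2^{-5j}$,

$$F_j(v)\ge1-\pi^2p_j\langle v\rangle^2\ge1-40\cdot4^{-j}\qquad\text{if }\langle v\rangle\le2\delta_j. \tag{2.7}$$

Let $j(k)$ be the least positive integer $j$ with $\Lambda(2^{k+1})\le2^j$. It is nondecreasing in $k$, and it tends to infinity because (1.3) fails. Choose integers $k_n\to\infty$, $k_n\geq 2$, so slowly that $\Lambda(2^{k_n})/\Lambda(\rho_n)\to0$. Then choose powers of two $1\le\lambda_1\le\lambda_2\le\cdots$ such that

$$\lambda_j\ge2ne^n\qquad\text{whenever }j(k_n)\le j. \tag{2.8}$$

For each $j$ this involves only finitely many $n$. With $u^1$ denoting the first coordinate of $u$, define

$$K(u)=c_*\chi(u)+\sum_{k\ge k_*}W_k(u)\,F_{j(k)}(\lambda_{j(k)}u^1). \tag{2.9}$$

To specify $k_*$ and $c_*$, let

$$[G]=\sum_{z\in\mathbf Z^d}\|GI_{z+[0,1)^d}\|_2,$$

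so that $\int|G|\le[G]$. Since $\lambda_j$ is an integer, $F_j(\lambda_ju^1)$ has $L^2$ norm at most $2^{-2j}$ on each of these unit cubes. The suprema of $W_k$ over the cubes sum to at most $C\int V_k$. Also $\sum_{k:j(k)=j}\int V_k\le2^j$. Hence the series in (2.9) has $[\,\cdot\,]$ norm at most $C\sum_{j\ge j(k_*)}2^{-j}$. Take $k_*$ so large that this is less than one, and take $c_*\in(0,1]$ so that $\int K=1$.

The series is locally finite, so $K$ is smooth. It is even, it has tail $L$ by (2.6), and $[K]<\infty$. Multiplication by a comb does not increase the $L^1$ norm of a Fourier transform, so the characteristic function of $K$ is integrable.

The next two lemmas concern this kernel.

**Lemma 3.** *Let $Q$ range over a grid of cubes of side $h$, let $t\in[h,2h]$ and let $\|\varphi\|_2\le1$. Put*

$$\beta_Q(\varphi)=\sup_{y\in Q}\Big|\int K_t(v-y)\varphi(v)\,dv\Big|.$$

*Then $\sum_Q\beta_Q(\varphi)^2\le Ch^{-d}$. If $Q_i$ is the cube containing $X_i$, then w.p. 1, for all large $n$ and all such $t$ and $\varphi$,*

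$$\sum_{i=1}^n\beta_{Q_i}(\varphi)^2\le Cn,\qquad\int f_{n,t}^2\le C. \tag{2.10}$$

**Proof of Lemma 3.** First replace $K$ by $KI_U$, where $U=z+[0,1)^d$. By Cauchy–Schwarz, the corresponding supremum is at most

$$t^{-d/2}\|KI_U\|_2\,\|\varphi I_{Q+tU}\|_2 .$$

No point lies in more than $4^d$ of the sets $Q+tU$. Summing over $z$ with Minkowski's inequality gives $\sum_Q\beta_Q^2\le4^d[K]^2h^{-d}$.

By (2.3), every cube eventually holds at most $Cm$ observations. This gives the first part of (2.10). The second follows from $|\int f_{n,t}\varphi|\le n^{-1}\sum_i\beta_{Q_i}(\varphi)\le C$.

Suppose now that $R_n\ge\rho_n$ for large $n$. Put $N=\min(N_n,\lfloor e^n\rfloor)$ and $B=\log N$. Then

$$B/m\to\infty,\qquad mr_n^d\sim B/\sqrt{\Lambda_n}. \tag{2.11}$$

In particular, $N$ grows faster than any power of $n$. Define

$$T_n=\big\{t:\ h/t=1-a/(2nN),\ \ a=0,1,\ldots,N-1\big\}\subseteq[h,(1+1/n)h]. \tag{2.12}$$

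**Lemma 4.** *Fix $x$ with $f(x)>0$. With probability one, for all large $n$ there are $t\in T_n$ and a set $\mathcal I\subseteq\{1,\ldots,n\}$ of size at most $B$ such that*

$$f_{n,t}(x)\ge(f(x)-o(1))\Lambda_n, \tag{2.13}$$

$$\sum_{i,l\in\mathcal I,\ i\ne l}K_t(X_i-X_l)\ge cnB\sqrt{\Lambda_n}. \tag{2.14}$$

**Proof of Lemma 4.** Let $A$ be the cube with center $x$ and side $2\lceil4r_n\rceil h$, divided into cubes of side $h$. Let $\mathcal I=\{i\le n:X_i\in A\}$. By (2.3) and (2.11), eventually

$$|\mathcal I|\le CB/\sqrt{\Lambda_n}. \tag{2.15}$$

Let $J$ be the largest value of $j(k)$ with $2^k\le r_n+1$. Then $J=O(\log\Lambda_n)$. We first find $t\in T_n$ such that

$$\big\langle\lambda_j(X_i-x)^1/t\big\rangle<\delta_j\qquad\text{for all }i\in\mathcal I\text{ and }j(k_n)\le j\le J. \tag{2.16}$$

To do so we average a product of nonnegative periodic functions, as in the proof of Kronecker's theorem by Bohr and Jessen (1932). Let

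$$\Phi(v)=\prod_{j=j(k_n)}^J\big(1-\langle\lambda_jv\rangle/\delta_j\big)^+=\sum_{q\in\mathbf Z}\alpha_qe^{2\pi\mathrm iqv}.$$

The $j$th factor has nonnegative Fourier coefficients that sum to one, and its mean is $\delta_j$. Therefore $\alpha_q\ge0$, $\sum\alpha_q=1$ and $\alpha_0\ge\prod\delta_j\ge2^{-5J^2}$. Each $\lambda_j$ in the product is a multiple of $\lambda_{j(k_n)}$, so (2.8) gives $\alpha_q=0$ for $0<|q|<2nN$.

Condition on $\mathcal I$ and on the small cube containing each $X_i$, $i\in\mathcal I$, and suppose that (2.15) holds. For large $n$,

$$\alpha_0^{|\mathcal I|}\ge\exp\big(-CB(\log\Lambda_n)^2/\sqrt{\Lambda_n}\big)\ge N^{-1/4}.$$

The variables $Y_i=(X_i-x)^1/h$, $i\in\mathcal I$, are conditionally independent. Each is confined to an interval of length one. Each has density at most 2, because $A$ shrinks to $x$ and $f(x)>0$.

Expanding the product and summing geometric series, we obtain

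$$\bigg|\frac1N\sum_{t\in T_n}\prod_{i\in\mathcal I}\Phi(Y_ih/t)-\alpha_0^{|\mathcal I|}\bigg|\le\sum_{\mathbf q\ne0}\Big(\prod_{i\in\mathcal I}\alpha_{q_i}\Big)\min\Big(1,\frac1{2N\langle\theta_{\mathbf q}\rangle}\Big), \tag{2.17}$$

where $\theta_{\mathbf q}=\sum_iq_iY_i/(2nN)$. Every nonzero term has some $|q_i|\ge2nN$, so $\theta_{\mathbf q}$ modulo one has a density bounded by 4. The right side of (2.17) therefore has conditional mean at most $CN^{-1}\log N$. It is less than $N^{-1/4}$ except with probability $CN^{-3/4}\log N$, which is summable in $n$. When it is less than $N^{-1/4}$, one of the products on the left is positive. This proves (2.16) for all large $n$, w.p. 1.

Take this $t$, and let

$$G_n(u)=L(\|u\|+2)\,I_{[2^{k_n}+1\le\|u\|\le r_n]}.$$

If $y$ and $y'$ belong to $\{x\}\cup\{X_i:i\in\mathcal I\}$, then (2.6), (2.7) and (2.16) give

$$K((y-y')/t)\ge\big(1-40\cdot4^{-j(k_n)}\big)\,G_n((y-y')/t).$$

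By (2.4), (2.5) and the choice of $k_n$, we have $\int G_n^-\sim\Lambda_n$.

Now let $y$ be $x$, or an observation with $\|y-x\|\le r_nh$. Every $X_l$ with $G_n((y-X_l)/t)>0$ lies in $A$ and differs from $y$. Hence (2.1) gives, uniformly in such $y$,

$$\frac1n\sum_{l\in\mathcal I,\ X_l\ne y}K_t(y-X_l)\ge(1-o(1))f^{G_n}_{n,t}(y)\ge(f(x)-o(1))\Lambda_n.$$

The choice $y=x$ gives (2.13). By (2.3), at least $cmr_n^d$ observations qualify as $y$. Summing over them and using (2.11) gives (2.14).

**Proof of Theorem 1.** (i) Let $\gamma>0$ and $0<\varepsilon<1$. Take $\rho$ so large that $G=KI_{[\|u\|\ge\rho]}$ has integral less than $\varepsilon$. By Lemma 1,

$$\limsup_n\sup_x|\hat f_n(x)-f(x)|\le\varepsilon M+\limsup_n\sup_{t\in T_n}\sup_xf^G_{n,t}(x)\qquad\text{w.p. 1}.$$

Under (1.3), inequality (2.1) makes the last term less than $\gamma$ when $\rho$ is large.

If instead $\log N_n=O(m)$, apply (2.2) with $G'=G$, $\kappa=\sup K$ and $s=\log(1/\varepsilon)$. For small $\varepsilon$, the double supremum exceeds $\gamma$ with probability at most

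$$N_n\exp\big(-m(\gamma\log(1/\varepsilon)-2M)/\kappa\big)\le e^{-m}.$$

This is summable by (1.1). Since $\gamma$ and $\varepsilon$ can be taken arbitrarily small, (1.2) follows.

(ii) Split $K$ according to whether $\|u\|\le r_n$, $r_n<\|u\|\le R_n$ or $\|u\|>R_n$. By (2.1), (2.4) and (2.5), the first part contributes at most $(f(x)+o(1))\Lambda_n$ to $f_{n,t}(x)$, and the second contributes $O(\log\Lambda_n)$. Both bounds are uniform in $x$ and in $t\in[h,2h]$.

If $R_n=1/h$, the third part contributes at most $L(1/h)/h^d\le C$. Otherwise $mR_n^d=\log N_n$, so that $m/L(R_n)\ge c\log N_n$. Apply (2.2) with $\rho=0$, $\varepsilon=2$, $s=1$, $\kappa=L(R_n)$ and a large constant $\gamma$. For each $t\in T_n$, the supremum of the third contribution exceeds $\gamma$ with probability at most $N_n^{-2}$. Since eventually $N_n\ge e^m$, a union bound and the Borel–Cantelli lemma complete the proof.

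**Proof of Theorem 2.** Only (i) and (ii) remain to be checked.

(i) Expand each comb in (2.9) in its Fourier series. The $k$th term becomes a convex combination of functions $W_k(u)e^{2\pi\mathrm i\xi u^1}$. We treat $c_*\chi$ as a further term $W_1$, with $\xi=0$. For fixed $k$ and $\xi$, let $S(x)$ be

$$\sum_{i=1}^nW_k((x-X_i)/h)\,e^{-2\pi\mathrm i\xi X_i^1/h}$$

minus its mean, and let $S^*=\sup_x|S(x)|$. The corresponding centered estimate has supremum $S^*/m$.

Put $p=\lceil\log n\rceil$ and $a=2^{-kd/2}\sqrt{mp}$, and take $n$ so large that $2\le p\le m$. Constants below do not depend on $k$ or $\xi$. The function $\sigma^2(x)=nEW_k^2((x-X_1)/h)$ has both its supremum and its integral bounded by $Cm2^{-kd}$. By (B),

$$\int E|S(x)|^p\,dx\le C^p\int\Big(p^{p/2}\sigma^p(x)+p^p2^{-kd(p-2)}\sigma^2(x)\Big)dx\le(Ca)^p.$$

The Lipschitz constant of $S$ is at most $Cn2^{-kd}/h\le Cn^2a$. Hence $|S|\ge S^*/2$ on a cube of side $S^*/(Cn^2a)$, and

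$$E(S^*)^{p+d}\le2^p(Cn^2a)^d(Ca)^p\le(Ca)^{p+d}.$$

Sum over $\xi$ and $k$ with Minkowski's inequality. The $L^{p+d}$ norm of $\sup_x|f_{n,h}-Ef_{n,h}|$ is then at most $C\sqrt{p/m}$. The supremum exceeds $e^2$ times this bound with probability at most $e^{-2p}\le n^{-2}$, which proves the rate. If $f$ is uniformly continuous, then $Ef_{n,h}=K_h*f\to f$ uniformly. Thus $K$ is admissible.

(ii) Use the sets (2.12). The upper bound is Theorem 1(ii). The lower bound is (2.13) if $f(x)>0$, and is trivial if $f(x)=0$.

**Proof of Theorem 3.** (i) Apply Lemma 4 with $N_n=\infty$, so that $R_n=1/h$ and $B\sim n$. For the resulting $t$, (2.10) and (2.14) give $CV(t)\le C-c\sqrt{\Lambda_n}$. Therefore $CV(H_n)\to-\infty$ w.p. 1. On the other hand, the definition of $CV$ gives $CV(H_n)\ge-4\sup_x\hat f_n(x)$ for $n\ge2$.

(ii) Here Lemma 4 may lower $CV$ by only a vanishing amount. We must show that no bandwidth with a bounded estimate lowers it as much. For $t\in T_n$ put

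$$g_t=K_t*f,\qquad S_i(x)=\sum_{l\le i}\big(K_t(x-X_l)-g_t(x)\big).$$

We first show that w.p. 1, for all large $n$,

$$\|S_i\|_2^2\le CnB\qquad\text{for all }i\le n\text{ and }t\in T_n. \tag{2.18}$$

Let $\bar S_i$ be the conditional mean of $S_i$ given the cubes $Q_1,\ldots,Q_n$ of Lemma 3. If $f_Q$ denotes $f$ conditioned on $Q$, then

$$\bar S_i=\sum_Qi\big(\mu_i(Q)-\mu(Q)\big)\,K_t*f_Q .$$

Lemma 3 and duality give $\|\bar S_i\|_2\le Ch^{-d/2}D_i$, where $D_i$ is the $\ell^2$ norm of the coefficients $i(\mu_i(Q)-\mu(Q))$. The variable $D_i$ does not depend on $t$, has mean at most $\sqrt n$, and satisfies (C) with $v=4n$. Thus eventually $\max_iD_i^2\le Cn\log n$. Since $h^{-d}\log n\le m\le B$ for large $n$, we obtain $\|\bar S_i\|_2^2\le CnB$.

Next write $\|S_i-\bar S_i\|_2$ as a supremum over a countable dense subset of the unit ball of $L^2$, and apply (C) conditionally on the cubes. The conditional mean is at most $\sqrt n\,\|K_t\|_2\le C\sqrt{nB}$. When every cube holds at most $Cm$ observations, (2.10) allows $v=Cn$. So $\|S_i-\bar S_i\|_2\le C\sqrt{nB}$ except with conditional probability $e^{-3B}$. A union bound over the $nN$ pairs $(i,t)$ proves (2.18).

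We now use the standard martingale form of a degenerate $U$-statistic, as in Hall (1984). Put

$$\xi_i=\frac1n\sum_{l<i}K_t(X_i-X_l),\qquad z_i=\frac1n\Big(S_{i-1}(X_i)-\int S_{i-1}f\Big).$$

The $z_i$ are martingale differences. Since $K$ is even and $0\le g_t\le M$, we have $|z_i-\xi_i|\le2M$. Direct expansion gives

$$CV(t)=\frac{\|S_n\|_2^2}{n^2}+\Gamma(t)-\frac4{n-1}\sum_{i=1}^nz_i, \tag{2.19}$$

where

$$\Gamma(t)=\frac1n\sum_{i=1}^n\big(2K_t*g_t-4g_t\big)(X_i)-\int g_t^2+2\int g_tf .$$

Because $K_t*g_t-K_h*g_h=(K_t+K_h)*(g_t-g_h)$, we have $|\Gamma(t)-\Gamma(h)|\le C\sup_x|g_t(x)-g_h(x)|$. Split the integral $\int K(u)(f(x-tu)-f(x-hu))\,du$ at $\|u\|=h^{-2}$. Since $f$ is Lipschitz and $t-h\le h/n$,

$$|\Gamma(t)-\Gamma(h)|\le\frac C{nh}+CL(h^{-2})h^{-d}\le Ch^d\le CB/n. \tag{2.20}$$

Here we used $nh^{d+1}\ge nh^{2d}\ge1$.

Fix $b\ge2M$. Let $w_i=\min(z_i,b)/b$, which lies in $[-1,1]$. Let $E_i$ denote expectation given $X_1,\ldots,X_{i-1}$, and let $v_i=E_iz_i^2$. Then

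$$|E_iw_i|=E_i(z_i-b)^+/b\le v_i/b^2,\qquad E_iw_i^2\le v_i/b^2 .$$

From $e^w\le1+w+w^2$ on $[-1,1]$ it follows that

$$E\exp\Big(\pm\sum_iw_i-2b^{-2}\sum_iv_i\Big)\le1 .$$

Hence $|\sum w_i|\le2B+2b^{-2}\sum v_i$ for all $t\in T_n$, except with probability $2/N$. Also $v_i\le M\|S_{i-1}\|_2^2/n^2$, so (2.18) gives $\sum v_i\le CB$.

Substitute $z_i=bw_i+(z_i-b)^+$ in (2.19), and use (2.18) and (2.20). With probability one, for all large $n$ and all $t\in T_n$,

$$\Big|CV(t)-\Gamma(h)+\frac4{n-1}\sum_i(z_i-b)^+\Big|\le C_b\,B/n, \tag{2.21}$$

where $C_b$ does not depend on $n$.

At the bandwidth provided by Lemma 4, inequality (2.14) and the symmetry of $K$ give

$$\sum_i(z_i-b)^+\ge\sum_{i\in\mathcal I}(\xi_i-2M-b)\ge\big(c\sqrt{\Lambda_n}-2M-b\big)B .$$

Since $\Lambda_n\to\infty$ and $H_n$ minimizes $CV$ over $T_n$, (2.21) forces $\sum_i(z_i-b)^+>0$ at $t=H_n$ for all large $n$. For some $i$, therefore,

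$$\hat f_n(X_i)\ge\xi_i\ge z_i-2M>b-2M .$$

Letting $b\to\infty$ through the integers finishes the proof.

**Proof of the Corollary.** Sufficiency is Theorem 1(i). Suppose that both conditions fail, and put $L_1(z)=\min(L(z),z^{-d})$, which satisfies (1.5).

Then $L_1$ also violates (1.3). This is clear if $L_1=L$ for large $z$. Otherwise there are arbitrarily large $z$ such that $L_1\ge z^{-d}$ throughout $[z/2,z]$, and each such interval contributes a fixed positive amount to the integral.

Choose a subsequence along which $R_n\to\infty$. Off this subsequence, temporarily replace $N_n$ by $\infty$, and take $\rho_n$ to be the resulting $R_n$. Theorem 2, applied to $L_1$, gives an admissible kernel with tail $L$ and bandwidths for which $\sup\hat f_n\to\infty$. Keep these bandwidths on the subsequence and use $T_n=\{h_n\}$ elsewhere. Then (1.2) fails. The last assertion follows in the same way from Theorem 3(ii).

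**Remark.** Devroye and Wagner close with a pointwise version of their theorem for random bandwidths. Theorem 2(ii) holds at each fixed $x$, so (1.3) cannot be replaced by (1.4) in that version either. We have not determined the threshold for cross-validation over finite sets when $nh_n^{2d}/\log n$ does not tend to infinity.
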